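# Independent Privileged Features Can Help Without a Learnable Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A privileged feature $z$ is recorded during training but missing at test time, when only the regular feature $x$ is available. Yang et al. (2022) showed in a linear model that $z$ can help even when it is independent of $x$: a teacher learns the effect of $z$, and unlabeled data averages it out. We study independent privileged features for arbitrary well-specified teacher classes, with binary labels and squared error.

Fixing $z$ turns the teacher class into a class of functions of $x$, called a *slice*. We prove that $\mathbb E[y\mid x]$ is learnable over all product distributions, with no unlabeled data, if and only if the slices have uniformly finite fat-shattering dimension at every scale. The slices may be unrelated, and the teacher itself may be unlearnable. If the convex hulls of the slices have entropy $O(\varepsilon^{-p})$, the optimal worst-case risk from $n$ labels is $\Theta(n^{-2/(2+p)})$, as for a single slice. For slices of pseudo-dimension $d$ it is $\Theta_d(n^{-(d+1)/(2d+1)})$. When the feature distribution is known, privileged features improve the worst-case exponent exactly when $p<2$. For a known distribution, the upper bounds also extend to dependent features, at the cost of a factor equal to the exponential of the maximal leakage. The results are statistical; the general learner is not claimed to be efficient.

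## 1 Introduction

The logs of a ranking system contain more than the ranker sees when it serves a query. *Privileged features distillation* (PFD) trains a teacher on all logged features and then fits a student, which uses only the regular ones, to the teacher's predictions [Xu+20].

Yang, Sanghavi, Rahmanian, Bakus and Vishwanathan [Yan+22] asked why and when this works. They singled out the case in which $z$ is independent of $x$, so that predicting $z$ from $x$ is useless as an auxiliary task. In a Gaussian linear model they showed that PFD still reduces the student's variance. Their explanation needs an accurate teacher and many unlabeled examples. Their bound deteriorates as the number of privileged coordinates approaches the number of labels.

**In this paper** we ask whether either requirement is inherent. We allow the label to depend on $z$ in an arbitrarily complicated way. For example, $z$ may describe a user session, each session may respond to items through its own model class, and no session may appear twice. We find that neither an accurate teacher nor unlabeled data is needed. For binary labels, squared error and a well-specified teacher class, the **main contributions** are:

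- For independent features, we characterize the teacher classes for which the student's target is learnable. Only complexity in $x$, at each fixed $z$, matters (Theorem 2).
- For independent features, we determine the worst-case rate given the slices.
  - The average of arbitrarily many unrelated regression functions obeys the entropy bound of a single convex class. The loss is one logarithm in general, and a constant for polynomial entropy (Theorem 1).
  - For teachers with values in $[1/4,3/4]$, the minimax risk is at most that of the hardest convexified slice, up to an additive $1/n$ and a factor $\log^2 n$. The matching lower bound holds when the slices are convex or the class is unconstrained in $z$ (Theorem 3).
  - For slices of pseudo-dimension $d$, the sharp exponent is $(d+1)/(2d+1)$ (Corollary 1).
- For a known product distribution and entropy $O(\varepsilon^{-p})$, we find when observing $z$ changes the worst-case exponent. It rises from $1/2$ to $2/(2+p)$ if $p<2$ and is unchanged otherwise (Theorem 4).
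- For a known feature distribution, we extend the upper bounds and the characterization to features with bounded dependence (Theorem 5).

Section 2 discusses earlier work. Section 3 gives the model and the learner, and Section 4 states the results. The proofs are in Appendix A.

## 2 Related Work

**Learning with privileged information** was introduced in [VV09]. The guarantees of [PV10] charge for the capacity of the privileged class, and [SS23] shows that these guarantees improve on ordinary risk minimization only when that capacity is small. The PAC-Bayesian analysis of [BSDW26] compares risk certificates with and without privileged information, but does not give minimax rates.

**Distillation from privileged teachers** includes generalized distillation [LBSV16] and PFD [Xu+20]. Linear models are analyzed in [Yan+22, CJKB22]. Provodin et al. [Pro+24] revisit the independent linear model without unlabeled data and question the evidence for knowledge transfer. The closest general result is that of Xia and Wainwright [XW24]. They bound the student's error by an oracle term plus the error of the teacher *after averaging over $z$*, and leave the choice of teacher open. We determine, in the worst case given the slices, how small such an averaged error can be under independence.

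**Averaging a fitted function over a covariate** is known as marginal integration [LN95]. Its classical analysis assumes smoothness in all covariates. We assume no regularity in $z$.

**Slice-wise dimensions** appear in the study of graph-based discriminators [LM19], high-arity learning [CM24], and uniform laws in product spaces [HMS26]. Those conditions restrict slices in every coordinate direction. Ours restricts one direction, and it does not make the teacher learnable. When $z$ is constant, our bounds reduce to classical ones [ABCH97, YB99], up to a logarithm in Theorem 1(a).

**The proof techniques** draw on leave-one-out prediction [HLW94], the standard device of resampling from a posterior, and the duality between subgaussian tails and relative entropy [BG99]. Lemma 2 uses concave envelopes as in [WW75], and is in the spirit of low-entropy decompositions of measures [Eld18, Aus19]. Chaining with mutual information appears in [AAV18]. The new step is Lemma 3. There, the information spent on describing an average also limits the size of each term of that average.

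## 3 Problem Setup and Algorithms

Let $(x,z)\sim P$ on $\mathcal X\times\mathcal Z$, and let $y\in\{0,1\}$. We take both spaces countable to avoid measurability questions; no upper bound depends on their sizes. The learner knows a teacher class $\mathcal G\subseteq[0,1]^{\mathcal X\times\mathcal Z}$ that contains $g(x,z)=\mathbb E[y\mid x,z]$.

From $n\ge2$ independent triples $(x_i,z_i,y_i)$, the learner outputs a student $\hat f:\mathcal X\to[0,1]$. Its *risk* is the excess squared loss
$$
\mathbb E\|\hat f-f\|^2_{L_2(P_x)},\qquad f(x)=\mathbb E[y\mid x].
$$
Except in Section 4.4, we assume $P=P_x\times P_z$, so that $f=\mathbb E_z\,g(\cdot,z)$. Let $R_n(\mathcal G)$ be the minimax risk over all $g\in\mathcal G$ and all unknown product distributions.

**Definition 1 (Slices).** The slice of $\mathcal G$ at $z$ is $\mathcal G_z=\{g(\cdot,z):g\in\mathcal G\}$. Its convex hull is $K_z$, and
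$$
H_z(\varepsilon)=\sup_Q\log N(K_z,L_2(Q),\varepsilon).
$$
Here $N$ is the covering number and $Q$ ranges over distributions on $\mathcal X$. We call $\mathcal G$ *unconstrained in $z$* if it contains every $g$ with $g(\cdot,z)\in\mathcal G_z$ for all $z$, and each slice occurs at infinitely many $z$.

**Remark 1.** The risk controls ranking quality. Sorting two independent documents by $\hat f$, with ties broken at random, has excess misranking probability at most $2\,\mathbb E|\hat f(x)-f(x)|$ (see [CLV08]). This is at most twice the square root of the risk.

Throughout, $c$ and $C$ are positive constants, absolute unless subscripted.

### 3.1 The re-pairing learner

Under independence, any observed $x$ can be paired with any observed $z$. Let $\ell=\lfloor n/2\rfloor$. To predict at a point $x_0$, the learner takes two steps.

**Step I: Forming a grid.** Shuffle $x_0,\dots,x_n$ uniformly into a list $\xi_1,\dots,\xi_{n+1}$, and let $a(i)$ be the position of $x_i$. Each $g\in\mathcal G$ gives a matrix $\theta_{ij}=g(\xi_i,z_j)$ with $n+1$ rows and $\ell$ columns. Let $\bar\theta$ be its vector of row averages.

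**Step II: Estimating the row averages.** Consider the experiment that draws distinct rows $a(1),\dots,a(\ell)$ uniformly and reveals them, together with independent labels $y_j\sim\mathrm{Bernoulli}(\theta_{a(j),j})$. Take a rule that minimizes the worst-case mean squared error for $\bar\theta$ over the matrices of Step I. Apply it to the observed rows and labels, and output coordinate $a(0)$.

Step II is a convex minimization in finitely many, but exponentially many, variables. The learner has no tuning parameter and needs no privileged feature for the test point.

### 3.2 Other algorithms for comparison

A **regular learner** sees only $(x_i,y_i)$ on the labeled examples. This includes training without distillation, and self-distillation.

**PFD** fits a teacher $\hat g$ and evaluates it on the $n$ labeled and on $m$ unlabeled examples. Its student receives the regular features, the labels and these predictions.

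## 4 Theoretical Insights

### 4.1 The student does not pay for the teacher's complexity in $z$

**Theorem 1.** *For every teacher class $\mathcal G$, every product distribution and every $g\in\mathcal G$, the re-pairing learner satisfies the following.*

*(a) For every $\varepsilon\in(0,1]$, its risk is at most*
$$
C\log(e/\varepsilon)\left(\varepsilon^2+\frac{1+\mathbb E_zH_z(\varepsilon)}{n}\right).
$$

*(b) If $p>0$ and $H_z(\varepsilon)\le A_z\varepsilon^{-p}$ for all $z$ and $\varepsilon\in(0,1]$, its risk is at most*
$$
C_p\left(\frac{1+\mathbb E_zA_z}{n}\right)^{2/(2+p)}.
$$

If all $K_z$ were equal, $f$ would lie in that common set and the theorem would be classical. When they differ, the set of possible targets can have entropy of order $\varepsilon^{-2}$ even though each slice has two elements (Example 1). So the theorem does not follow from an entropy bound on the targets.

A special case shows where the gain comes from. Suppose $P_x$ is known and $\mathcal G_z$ lies in a $d$-dimensional subspace of $L_2(P_x)$ with reproducing kernel $k_z$. Then $y_ik_{z_i}(x_i,\cdot)$ is an unbiased estimate of $g(\cdot,z_i)$ with second moment at most $d$. Each of these $n$ one-example teachers may be very inaccurate, but their average has risk at most $d/n$. Theorem 1 obtains the same cancellation without linear structure.

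Recall that a class *$\gamma$-shatters* points $x_1,\dots,x_M$ if there are levels $w_i$ such that every $b\in\{\pm1\}^M$ is realized by a member $h$ with $b_i(h(x_i)-w_i)\ge\gamma$ for all $i$. The supremum of such $M$ is $\mathrm{fat}_\gamma$.

**Theorem 2.** *For every teacher class, $R_n(\mathcal G)\to0$ if and only if $\sup_z\mathrm{fat}_\gamma(\mathcal G_z)<\infty$ for every $\gamma>0$.*

**Remark 2.** This condition does not suffice for regular learners when $P$ is unknown. Let $z$ range over the finite subsets of $\mathbb N$, and let $\mathcal G$ consist of the single function $\mathbf 1\{x\in z\}$. When $P_z$ is a point mass, $f$ is the indicator of an arbitrary finite set, which cannot be learned uniformly from pairs $(x,y)$.

### 4.2 The hardest single slice sets the rate

For a class $K$ of functions of $x$, let $R_n^0(K)$ be the minimax risk of ordinary regression over $K$, with binary labels and unknown $P_x$. Put $R_n^*=\sup_zR_n^0(K_z)$.

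**Theorem 3.** *Let $\mathcal G$ take values in $[1/4,3/4]$.*

*(a) $R_n(\mathcal G)\le C\log^2(n)\,(R_n^*+1/n)$.*

*(b) If $R_n^*\le An^{-\gamma}$ for all $n\ge1$, where $A\ge1$ and $\gamma\in(0,1)$, then $R_n(\mathcal G)\le C_\gamma An^{-\gamma}$.*

*(c) If every slice is convex, or if $\mathcal G$ is unconstrained in $z$, then $R_n(\mathcal G)\ge R_n^*$.*

The benchmark $R_n^*$ spends all $n$ labels on one slice, whereas the learner may see each slice only once.

**Corollary 1.** *If every slice has pseudo-dimension at most $d\ge1$, then*
$$
R_n(\mathcal G)\le C_d\,n^{-(d+1)/(2d+1)}.
$$
*For each $d$ there is such a class with $R_n(\mathcal G)\ge c_d\,n^{-(d+1)/(2d+1)}$ for all $n$.*

### 4.3 Privileged features improve the worst-case exponent exactly when $p<2$

We now give the distribution $P$ to all learners, so that unlabeled data has no further value. Any remaining gain comes from knowing which $z$ produced each label.

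**Theorem 4.** *Fix $p>0$ and a sufficiently large constant $A\ge A_0(p)$. For each $n$, take the worst case over known product distributions and over teacher classes with $H_z(\varepsilon)\le A\varepsilon^{-p}$ for all $z$ and $\varepsilon\in(0,1]$. Up to constants depending on $p$ and $A$, the minimax risks are:*

| | Regular learners | With privileged features |
|---|---|---|
| $p<2$ | $n^{-1/2}$ | $n^{-2/(2+p)}$ |
| $p=2$ | between $n^{-1/2}$ and $n^{-1/2}\log n$ | $n^{-1/2}$ |
| $p>2$ | $n^{-2/(2+p)}$ | $n^{-2/(2+p)}$ |

This gain differs from the variance reduction of [Yan+22]. It can occur when no teacher explains an appreciable part of the label variance on fresh examples.

**Example 1.** Let $k=\lceil2\sqrt n\rceil$ and let $T$ be a large multiple of $4$. Let $x$ be uniform on $\{\pm1\}^k$, and let $z=(i,t)$ be independent and uniform on $[k]\times[T]$. User $t$ looks at attribute $i$ and either likes or dislikes it:
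$$
y=(1+\theta_{i,t}\,x^{(i)})/2,\qquad\theta_{i,t}\in\{\pm1\}\text{ unknown}.
$$
In the worst case over $\theta$:

1. Some learner that uses $z$ has risk at most $1/(4n)$.
2. Every teacher has squared test error at least $(1-n/T)/4$. The constant $1/2$ has error $1/4$.
3. Every regular learner has risk at least $c/\sqrt n$.
4. Suppose the PFD teacher is fitted by least squares separately at each $z$, with a fixed default at unseen values. Then every student has risk at least $c/\sqrt n-nm/T$.

### 4.4 Dependence costs at most the exponential of the maximal leakage

Features such as clicks depend on $x$. We treat them when $P$ is known, which idealizes abundant unlabeled logs. Let $D(x,z)=P(x,z)/(P_x(x)P_z(z))$. Let $B_n$ denote either bound of Theorem 1, with the expectation over $z$ replaced by a supremum.

**Theorem 5.** *Let $P$ be any known distribution. For every $b:\mathcal Z\to[1,\infty)$ with $\Lambda=\mathbb E\,b(z)<\infty$, some learner has risk at most*
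$$
C\Lambda B_n+2P\{D(x,z)>b(z)\}
$$
*for all $g\in\mathcal G$. In particular:*

*(a) Risk $C\Lambda B_n$ is attainable with $\Lambda=\sum_z\sup_xP(z\mid x)$.*

*(b) For each finite $\kappa\ge0$, the condition of Theorem 2 is necessary and sufficient for uniform learnability over known distributions with $I(x;z)\le\kappa$.*

In (a), $\log\Lambda$ is the maximal leakage from $x$ to $z$ [IWK20]. We have $\Lambda=1$ under independence. We have $\Lambda\le2$ if $z$ consists of one click and arbitrary session features independent of $x$.

The linear dependence on $\Lambda$ is necessary up to logarithms. If $z=x$ is uniform on $\Lambda\le n$ points and every slice consists of the constant functions, there are $\Lambda$ free parameters, and the risk is of order $\Lambda/n$.

## 5 Conclusion

For independent privileged features, learnability of the student's target is decided by the slices of the teacher class. The worst-case rate is essentially that of the hardest convexified slice. Privileged features can therefore give polynomial gains with no unlabeled data and no learnable teacher.

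The analysis assumes a well-specified class and does not restrict the student's architecture. A class that ties its slices together may admit faster rates than our bounds. We do not know whether the logarithms in Theorems 1(a) and 3(a) are needed, or whether the rates can be attained efficiently.

## Appendix A. Proofs for theoretical insights

A random vector $v$ in a Hilbert space is *$s$-subgaussian* if $\mathbb Ee^{\langle h,v\rangle}\le e^{s\|h\|^2/2}$ for all $h$. Such a vector has mean zero. The property is preserved by conditional expectations and by linear maps of norm at most one.

We use two standard consequences. For a finite set $U$ of unit vectors and a finite-valued variable $W$,
$$
\mathbb E\max_{e\in U}\langle v,e\rangle^2\le Cs(1+\log|U|),\qquad
\mathbb E\|\mathbb E[v\mid W]\|^2\le2s\,I(v;W).\tag{1}
$$
The second follows by applying the Gibbs variational formula to each conditional law of $v$.

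### A.1 Three lemmas

Let $Q$ be a distribution on a countable set $\Omega$. Call random points $\omega_1,\dots,\omega_\ell$ a *$Q$-design* if
$$
\mathbb E\prod_j\phi(\omega_j)\le(\mathbb E_Q\phi^2)^{\ell/2}\quad\text{for all bounded }\phi\ge0.
$$
Independent draws from $Q$ form a $Q$-design.

So do the cells $\omega_j=(a(j),j)$ of Section 3.1, with $Q$ uniform on the grid. Indeed, the permanent of an $M\times M$ matrix is at most $M!\,M^{-M/2}$ times the product of the Euclidean norms of its columns [CLL06]. Padding with columns of ones gives
$$
\mathbb E\prod_j\phi(a(j),j)\le\prod_j\Big(\frac1{n+1}\sum_i\phi(i,j)^2\Big)^{1/2},
$$
and the AM–GM inequality completes the check.

**Lemma 1.** *Let $\theta\in[0,1]^\Omega$ have a finitely supported prior. Observe an independent $Q$-design and conditionally independent labels $y_j\sim\mathrm{Bernoulli}(\theta(\omega_j))$. Let $\theta'$ be a fresh draw from the posterior. Then $\Delta=\theta-\theta'$ is $(16/\ell)$-subgaussian in $L_2(Q)$.*

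*Proof.* First let $|h|\le\ell/4$. Put $S=\ell^{-1}\sum_jh(\omega_j)y_j$, $t=2h/\ell$ and $\phi=1+\theta(e^t-1)$. By Jensen's inequality and $|2t|\le1$,
$$
\phi^2\le1+\theta(e^{2t}-1)\le1+2t\theta+4t^2.
$$
The design property therefore gives
$$
\mathbb E[e^{2S}\mid\theta]\le\exp\big(2\langle h,\theta\rangle+8\|h\|^2/\ell\big).
$$
The same holds for $-h$. Since $(\theta',S)$ has the law of $(\theta,S)$, Cauchy–Schwarz yields
$$
\mathbb Ee^{\langle h,\Delta\rangle}=\mathbb E\big[e^{\langle h,\theta\rangle-S}\,e^{S-\langle h,\theta'\rangle}\big]\le e^{8\|h\|^2/\ell}.
$$
For general $h$, let $h'=h\mathbf 1\{|h|>\ell/4\}$. Since $|\Delta|\le1$, we have $\langle h',\Delta\rangle\le\mathbb E_Q|h'|\le4\|h'\|^2/\ell$. Apply the first case to $h-h'$, which is orthogonal to $h'$. ∎

**Reduction to priors.** In each application, the target $T\theta$ is linear in $\theta$ and has coordinates in $[0,1]$. The estimation rules with coordinates in $[0,1]$ form a compact convex set in the product topology, and each risk is convex and continuous on it. By the minimax theorem, the minimax risk is the supremum of the Bayes risks of finitely supported priors. Each Bayes risk equals
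$$
\mathbb E\|T\theta-\mathbb E[T\theta\mid\text{data}]\|^2=\tfrac12\mathbb E\|T\Delta\|^2.\tag{2}
$$

**Lemma 2.** *Let $u$ be a finite-valued random vector and let $t>0$. There is a finite-valued randomized function $W$ of $u$ such that:*

*(i) $2t\,I(u;W)\le\mathbb E\|\mathbb E[u\mid W]-\mathbb Eu\|^2$;*

*(ii) given each value of $W$, the vector $u-\mathbb E[u\mid W]$ is $t$-subgaussian.*

*Proof.* For a law $\nu$ on the range of $u$, with mean $m(\nu)$ and Shannon entropy $\mathrm{Ent}(\nu)$, set
$$
F(\nu)=\|m(\nu)\|^2+2t\,\mathrm{Ent}(\nu).
$$
Write the law of $u$ as a finite mixture $\sum_w\pi_w\nu_w$, with all $\pi_w>0$, that maximizes $\sum_w\pi_wF(\nu_w)$. A maximizer exists because the convex hull of the graph of $F$ is compact. Let $W$ be the mixture index. Comparison with the one-term mixture gives (i).

Fix $w$ and a law $\nu\ll\nu_w$. For small $\lambda>0$ we can write $\nu_w=\lambda\nu+(1-\lambda)\nu^\lambda$ with $\nu^\lambda$ a probability law. Optimality gives
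$$
\lambda F(\nu)+(1-\lambda)F(\nu^\lambda)\le F(\nu_w).
$$
Differentiating at $\lambda=0$, within the support of $\nu_w$, gives $F(\nu)\le F(\nu_w)+\nabla F(\nu_w)\cdot(\nu-\nu_w)$. This rearranges to
$$
\|m(\nu)-m(\nu_w)\|^2\le2t\,\mathrm{KL}(\nu\|\nu_w).
$$
By the Gibbs variational formula,
$$
\log\mathbb E_{\nu_w}e^{\langle h,u-m(\nu_w)\rangle}\le\sup_{r\ge0}\Big(\|h\|r-\frac{r^2}{2t}\Big)=\frac{t\|h\|^2}2.\qquad∎
$$

**Lemma 3.** *Let $z$ have a distribution on a countable set, and let $L_z$ be convex subsets of the unit ball of a Hilbert space. Put $\eta(r)=1+\mathbb E_z\log N(L_z,r)$ for $r\le1$. Let $\Delta=(\Delta_z)_z$ be finite-valued, with $\Delta_z\in L_z$, and $s$-subgaussian for the norm $\|\Delta\|^2=\mathbb E_z\|\Delta_z\|^2$. Then $u=\mathbb E_z\Delta_z$ satisfies:*

*(a) $\mathbb E\|u\|^2\le C\log(e/\varepsilon)\,(\varepsilon^2+s\eta(\varepsilon))$ for all $\varepsilon\in(0,1]$;*

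*(b) $\mathbb E\|u\|^2\le C_p(As)^{2/(2+p)}$, if $\eta(r)\le Ar^{-p}$ for all $r\le1$.*

*Proof.* Set $\eta(r)=0$ for $r>1$. Write $\|v\|_*=(\mathbb E\|v\|^2)^{1/2}$ and $\rho=\|u\|_*$.

*Step 1: a two-scale bound.* Let $v$ be $t$-subgaussian, and let $\Gamma=(\Gamma_z)$ be random with $\Gamma_z\in L_z$. Their joint law is arbitrary. We claim that for $0<\delta\le\min(\alpha,1)$,
$$
\mathbb E_z\mathbb E\langle v,\Gamma_z\rangle\le\delta\|v\|_*+C\sqrt t\Big(\alpha\sqrt{\eta(\delta)}+\|\Gamma\|_*\sqrt{\eta(\alpha)}\Big).\tag{3}
$$
Fix $z$. Let $q$ and $q'$ be the points nearest to $\Gamma_z$ in minimal $\alpha$- and $\delta$-nets of $L_z$, taking $q=0$ if $\alpha>1$. Decompose
$$
\Gamma_z=(\Gamma_z-q')+(q'-q)+q.
$$
The first term has norm at most $\delta$. The second has norm at most $2\alpha$ and at most $N(L_z,\delta)^2$ possible values. The third has norm at most $\|\Gamma_z\|+\alpha$ and at most $N(L_z,\alpha)$ possible values.

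Apply Cauchy–Schwarz and the first inequality of (1) to the directions of the last two terms. Averaging over $z$, again with Cauchy–Schwarz, proves (3).

*Step 2: revealing the average gradually.* Let $t_j=4^{-j}s$, and let $W_0$ be constant. For $j\ge1$, apply Lemma 2 with parameter $t_j$ to each conditional law of $u$ given $W_{j-1}$. Append the resulting index to $W_{j-1}$ to obtain $W_j$. We use fresh randomness, so $W_j$ depends on $\Delta$ only through $u$. Define
$$
m_j=\mathbb E[u\mid W_j],\qquad v_j=m_j-m_{j-1},\qquad\rho_j=\|v_j\|_*.
$$
The vector $u-m_j$ is $t_j$-subgaussian. For $j\ge1$ this is Lemma 2(ii). For $j=0$ it holds because averaging over $z$ has norm at most one. Hence $v_j=\mathbb E[u-m_{j-1}\mid W_j]$ is $t_{j-1}$-subgaussian. By orthogonality, for every $J$,
$$
\rho^2=\sum_{j=1}^J\rho_j^2+\|u-m_J\|_*^2.\tag{4}
$$

*Step 3: little is revealed about the slices.* By the chain rule and Lemma 2(i),
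$$
I(\Delta;W_j)=I(u;W_j)\le\sum_{i\le j}\frac{\rho_i^2}{2t_i}.
$$
Let $\Delta^j=\mathbb E[\Delta\mid W_j]$. The second inequality of (1), applied to the whole vector $\Delta$, gives $\|\Delta^j\|_*^2\le\sum_{i\le j}4^i\rho_i^2$. Consequently
$$
\sum_{j\ge1}4^{-j}\|\Delta^j\|_*^2\le\tfrac43\rho^2.\tag{5}
$$
By convexity, $\Delta^j_z\in L_z$.

*Step 4: summing over scales.* Since $m_j=\mathbb E_z\Delta_z^j$ and martingale increments are orthogonal to the past,
$$
\rho_j^2=\mathbb E_z\mathbb E\langle v_j,\Delta_z^j\rangle,\qquad
\|u-m_J\|_*^2=\mathbb E_z\mathbb E\langle u-m_J,\Delta_z\rangle.
$$
Apply (3) to the first expression with scales $(\delta_j,\alpha_j)$. Apply it to the second with scales $(\varepsilon,\varepsilon)$, using $\|\Delta\|_*\le1$. Substitute into (4), and use Cauchy–Schwarz and (5). This gives
$$
\rho^2\le C\rho\Big(\varepsilon^2+\sum_{j=1}^J\big[\delta_j^2+s\eta(\alpha_j)\big]\Big)^{1/2}
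+C\sum_{j=1}^J2^{-j}\alpha_j\sqrt{s\eta(\delta_j)}+C2^{-J}\sqrt{s\eta(\varepsilon)}.\tag{6}
$$

For (a), take $\delta_j=\alpha_j=\varepsilon$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. With $\tau^2=\varepsilon^2+s\eta(\varepsilon)$, inequality (6) gives $\rho^2\le C\rho\tau\sqrt J+C\tau^2$. Thus $\rho^2\le CJ\tau^2$.

For (b), take $\varepsilon=(As)^{1/(2+p)}$. We may assume $\varepsilon\le1$, since $\rho\le1$. Then $s\eta(r)\le\varepsilon^2(\varepsilon/r)^p$ for all $r>0$. Choose
$$
\delta_j=2^{-j/(2p)}\varepsilon,\qquad\alpha_j=2^{j/2}\varepsilon.
$$
The three summands in (6) satisfy
$$
\delta_j^2=2^{-j/p}\varepsilon^2,\qquad s\eta(\alpha_j)\le2^{-pj/2}\varepsilon^2,\qquad2^{-j}\alpha_j\sqrt{s\eta(\delta_j)}\le2^{-j/4}\varepsilon^2.
$$
Letting $J\to\infty$ gives $\rho^2\le C_p\rho\varepsilon+C\varepsilon^2$, and so $\rho^2\le C_p\varepsilon^2$. ∎

### A.2 Upper bounds and learnability

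**Proof of Theorem 1.** Let $x_0\sim P_x$ be the test point. The $x_i$ are i.i.d. and independent of the $z_j$. So, given the shuffled list $\xi$ and $z_1,\dots,z_\ell$, the map $a$ is a uniform bijection. The data used in Step II therefore have exactly the law of the experiment described there.

Condition on the grid and fix a finitely supported prior on its matrices. By Lemma 1, $\Delta$ is $(16/\ell)$-subgaussian. Its $j$-th column lies in the convex set $L_j=K_{z_j}-K_{z_j}$, restricted to the rows. In the normalized Euclidean norm, $L_j$ lies in the unit ball and
$$
\log N(L_j,2\varepsilon)\le2H_{z_j}(\varepsilon).
$$
Apply Lemma 3 with the uniform distribution on columns, and use (2). The rule of Step II then satisfies the claimed bounds on the grid, with $\mathbb E_z$ replaced by the average over $z_1,\dots,z_\ell$. (Part (a) is trivial for $\varepsilon>1/2$.) Both bounds are concave in that average, so taking expectations restores $\mathbb E_z$.

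Given the grid and the input to Step II, $a(0)$ is uniform on the unused rows. These are at least half of all rows. Hence the expected squared error at $a(0)$ is at most twice the mean squared error on the grid.

Finally, $\bar\theta_{a(0)}=\ell^{-1}\sum_{j\le\ell}g(x_0,z_j)$ estimates $f(x_0)$ with mean squared error at most $1/(4\ell)$. Both bounds absorb this term. ∎

**Proof of Theorem 2.** Suppose the condition holds. By [MV03, Theorem 1], a class of functions bounded by one has $L_2(Q)$ covering number at most $(2/\varepsilon)^{C\,\mathrm{fat}_{c\varepsilon}}$, for every $Q$. So every slice has an $\varepsilon$-net, consisting of its own members, of size at most some $M(\varepsilon)$ independent of $z$ and $Q$.

By random sampling (Maurey's argument), any convex combination of net points is within $\varepsilon$ of an average of $\lceil\varepsilon^{-2}\rceil$ of them. Thus
$$
\sup_zH_z(2\varepsilon)\le\lceil\varepsilon^{-2}\rceil\log M(\varepsilon)<\infty.
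$$
In Theorem 1(a), let $n\to\infty$ and then $\varepsilon\to0$.

Conversely, suppose that for some $\gamma$ and every $M$, some slice $\mathcal G_z$ $\gamma$-shatters $M$ points. Let $P_z$ be the point mass at that $z$, and let $P_x$ be uniform on those points. Choose the teacher that realizes a uniformly random pattern $b$.

The labels are binary and the $b_i$ are independent, so
$$
\sum_iI(b_i;\text{data})\le I(b;\text{data})\le n\log2.
$$
By Fano's inequality, any guess of $b$ has an expected fraction of errors at least $1/2-o(1)$ as $M\to\infty$. Guess $b_i$ by the sign of $\hat f(x_i)-w_i$. Each error contributes at least $\gamma^2/M$ to the risk. Hence $R_n(\mathcal G)\ge\gamma^2/2$ for all $n$, and this holds even if $P$ is known. ∎

### A.3 Matching rates

If $f$ and $f'$ take values in $[1/4,3/4]$, the relative entropy between the corresponding laws of $(x,y)$ is at most $\frac{16}3\|f-f'\|^2$. Assouad's lemma [Tsy09] therefore gives the following.

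**Cube bound.** Let $\psi_1,\dots,\psi_M$ be orthogonal in $L_2(P_x)$, each with squared norm $v\le1/(64n)$. Suppose all the functions $f_0+\sum_i\sigma_i\psi_i$, for $\sigma\in\{\pm1\}^M$, take values in $[1/4,3/4]$. Then every estimator based on $n$ pairs $(x,y)$ has risk at least $cMv$ on one of them.

**Proof of Theorem 3.** Fix $z$, a distribution $Q$, and a number $\beta\ge\max(R_n^*,1/n)$. Put $r_0=\sqrt{32\beta}$. For $r\ge r_0$ and $f_0\in K_z$, consider $M\ge2$ points of $K_z$ that lie within $r$ of $f_0$ and are pairwise more than $r/2$ apart in $L_2(Q)$.

Shrink these points toward $f_0$ by the factor $r_0/r$. They stay in $K_z$ by convexity. Fano's inequality gives
$$
\beta\ge\Big(\frac{r_0}4\Big)^2\left(1-\frac{\frac{16}3nr_0^2+\log2}{\log M}\right),
$$
so $\log M\le Cn\beta$. Taking a maximal separated set, we conclude:

> For $r\ge\sqrt{32\beta}$, the part of $K_z$ within $r$ of any of its points is covered by $e^{Cn\beta}$ balls of radius $r/2$ centered in $K_z$.

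(a) Take $\beta=R_n^*+1/n$. The claim is trivial if $r_0>1$. Otherwise, iterating over dyadic radii gives $H_z(r_0)\le Cn\beta\log n$. Apply Theorem 1(a) with $\varepsilon=r_0\ge n^{-1/2}$.

(b) At radius $r\le1$, use the sample size $n_r=\lceil(32A/r^2)^{1/\gamma}\rceil$ and $\beta=An_r^{-\gamma}$. With $p=2(1-\gamma)/\gamma$, the logarithm of the local covering number is at most $C_\gamma A^{1/\gamma}r^{-p}$. Summing over dyadic radii gives $H_z(\varepsilon)\le C_\gamma A^{1/\gamma}\varepsilon^{-p}$. Since $2/(2+p)=\gamma$, Theorem 1(b) gives the claim.

(c) If the slices are convex, take $P_z$ to be a point mass. Now suppose $\mathcal G$ is unconstrained in $z$. Fix a slice $\mathcal H$, and let $P_z$ be uniform on $T$ values at which it occurs.

Take a privileged learner with worst-case risk $R$. Turn it into an ordinary regression learner by attaching an independent $z_i\sim P_z$ to each example. To analyze this learner, write a target in $\operatorname{conv}\mathcal H$ as $f=\sum_l\lambda_lh_l$. Draw $g(\cdot,z)$ independently at each of the $T$ values, equal to $h_l$ with probability $\lambda_l$. Then
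$$
\mathbb E\|\mathbb E_zg(\cdot,z)-f\|^2\le1/T.
$$
When the $z_i$ are distinct, the simulated sample has the same law as a true sample from this random $g$. The two can thus be coupled to agree with probability at least $1-n^2/T$. So the regression learner has risk at most $(\sqrt R+T^{-1/2})^2+n^2/T$. Letting $T\to\infty$ gives $R_n^0(\operatorname{conv}\mathcal H)\le R$. ∎

**Proof of Corollary 1.** A $[0,1]$-valued class of pseudo-dimension $d$ has $L_2(Q)$ covering numbers at most $C_d\varepsilon^{-2d}$ [Hau95]. If a class bounded by one has covering numbers at most $B\varepsilon^{-V}$, its convex hull has entropy at most $C_{B,V}\varepsilon^{-2V/(V+2)}$ [VW96, Theorem 2.6.9]. The upper bound is now Theorem 1(b) with $p=2d/(d+1)$.

For the lower bound, let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_q^d$ over odd primes $q$. Let $\mathcal H$ consist of the functions $\frac14+\frac12\mathbf 1_S$, where $S$ is an affine hyperplane in one of these spaces.

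A shattered set must lie in one hyperplane. Among any $d+1$ points of a hyperplane, one lies in the affine span of the others, and no hyperplane can exclude that point alone. So $\mathcal H$ has pseudo-dimension at most $d$. Let $\mathcal Z=\mathbb N$, and let $\mathcal G$ contain every $g$ with all its slices in $\mathcal H$. By Theorem 3(c), it suffices to bound $R_n^0(\operatorname{conv}\mathcal H)$ from below.

Let $x=(x',x^{(d)})$ be uniform on $\mathbb F_q^d$. For $a\in\mathbb F_q^{d-1}$ and $1\le i\le(q-1)/2$, define
$$
S^+_{a,i}=\{x^{(d)}-a\cdot x'=2i\},\qquad S^-_{a,i}=\{x^{(d)}-a\cdot x'=2i-1\}.
$$
There are $M=q^{d-1}(q-1)/2$ such pairs. Choose one hyperplane from each pair and average the corresponding members of $\mathcal H$. These averages form a cube with
$$
\psi_{a,i}=\frac{\mathbf 1_{S^+_{a,i}}-\mathbf 1_{S^-_{a,i}}}{4M},\qquad\|\psi_{a,i}\|^2=\frac1{8M^2q}.
$$
For equal $a$, these functions have disjoint supports. For different $a$, they are independent and centered. Hence they are orthogonal.

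Let $q$ be the least odd prime with $M^2q\ge8n$. By Bertrand's postulate, $q^{2d+1}\le C_dn$. The cube bound gives risk at least
$$
\frac c{Mq}\ge cq^{-(d+1)}\ge c_d\,n^{-(d+1)/(2d+1)}.\qquad∎
$$

**Proof of the claims in Example 1.**

1. Example $j$ determines $\theta_{z_j}$, and hence $g(\cdot,z_j)$. The average of these $n$ independent functions has mean $f$ and pointwise variance at most $1/(4n)$.
2. Draw $\theta$ uniformly. With probability at least $1-n/T$, the test value of $z$ is new. The test label is then a fair coin given the sample and $(x,z)$.
3. For $\sigma\in\{\pm1\}^k$, choose $\theta$ with $T^{-1}\sum_t\theta_{i,t}=\sigma_i/2$. Then $f=\frac12+\sum_i\sigma_ix^{(i)}/(4k)$. The cube bound gives risk at least $c/k$.
4. The teacher reproduces the label on each labeled example. Except with probability $nm/T$, it returns its default on every unlabeled example. A regular learner that knows $P$ can simulate these inputs, so claim 3 applies. ∎

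**Proof of Theorem 4.** The upper bound with privileged features is Theorem 1(b).

For the lower bound $n^{-2/(2+p)}$ in both columns, let $z$ be constant and let $x$ be uniform on $M=\lceil n^{p/(2+p)}\rceil$ points. Take the class $[\frac12-a,\frac12+a]^M$ with $a=n^{-1/(2+p)}/8$. Its entropy is at most $M\log\lceil a/\varepsilon\rceil\le C_p\varepsilon^{-p}$. The cube bound gives risk at least $ca^2$.

In Example 1, each $K_z$ is a segment, so $H_z(\varepsilon)\le\log(1+1/\varepsilon)\le C_p\varepsilon^{-p}$. This gives the lower bound $c/\sqrt n$ for regular learners.

It remains to bound their risk from above. Fix a finitely supported prior on $g$, and resample $g'$ given the pairs $(x_i,y_i)$. By Lemma 1 on $\mathcal X$, the vector $u=\mathbb E_z[g(\cdot,z)-g'(\cdot,z)]$ is $(16/n)$-subgaussian. Put $\rho^2=\mathbb E\|u\|^2$. Dudley's chaining bound, stopped at scale $\delta\le1$, gives
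$$
\rho^2\le\mathbb E_z\mathbb E\sup_{h\in K_z-K_z}\langle u,h\rangle\le C\delta\rho+\frac{C_{p,A}}{\sqrt n}\int_\delta^1r^{-p/2}\,dr.
$$
Let $\delta\to0$ if $p<2$, and take $\delta=n^{-1/(2+p)}$ otherwise. Equation (2) gives the upper bounds in the first column. ∎

### A.4 Dependent features

**Proof of Theorem 5.** Discard values of $x$ and $z$ that have probability zero. Let $\tilde D=D\,\mathbf 1\{D\le b\}$ and $\tilde f=\mathbb E_{z\sim P_z}[\tilde D(\cdot,z)g(\cdot,z)]$. Then
$$
0\le f(x)-\tilde f(x)\le P\{D>b\mid x\},
$$
so $\|f-\tilde f\|^2\le P\{D>b\}$. It suffices to estimate $\tilde f$ with risk $C\Lambda B_n$.

Fix a finitely supported prior. By Lemma 1, $\Delta=g-g'$ is $(16/n)$-subgaussian in $L_2(P)$. Define
$$
w(z)=b(z)+\Lambda,\qquad P'(z)=\frac{w(z)P_z(z)}{2\Lambda},\qquad\Delta'_z=\frac{\sqrt\Lambda\,\tilde D(\cdot,z)}{w(z)}\,\Delta(\cdot,z).
$$
Here $P'$ is a probability distribution. Since $\tilde D^2\le wD$,
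$$
\|\Delta'_z\|^2_{L_2(P_x)}\le\frac\Lambda{w(z)}\,\|\Delta(\cdot,z)\|^2_{L_2(P(\cdot\mid z))}.
$$
This inequality holds with any function in place of $\Delta$, and it has two consequences.

First, since $w\ge\Lambda$, the map on each slice is a linear contraction. So $\Delta'_z$ lies in a convex subset of the unit ball whose entropy at scale $2\varepsilon$ is at most $2H_z(\varepsilon)$.

Second, averaging over $P'$ shows that $\Delta\mapsto\Delta'$ is a contraction from $L_2(P)$ to $L_2(P_x\times P')$. So $\Delta'$ is $(16/n)$-subgaussian.

Lemma 3 now gives $\mathbb E\|u\|^2\le CB_n$ for $u=\mathbb E_{z\sim P'}\Delta'_z$. Since
$$
\mathbb E_{z\sim P_z}[\tilde D(\cdot,z)\Delta(\cdot,z)]=2\sqrt\Lambda\,u,
$$
equation (2) proves the main bound.

For (a), take $b(z)=\sup_xD(x,z)$.

For (b), note that $\mathbb E_P(\log D)_-\le1/e$. For a constant $b>1$, Markov's inequality therefore gives $P\{D>b\}\le(\kappa+1)/\log b$. Under the condition of Theorem 2, $B_n\to0$ for a suitable choice of $\varepsilon$. Let $n\to\infty$ and then $b\to\infty$. Necessity follows from the proof of Theorem 2, whose lower bound uses a known product distribution. ∎
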